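# What Is a Minislot Worth? The Delay Gap between Decentralized and Centralized Scheduling of Collocated Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ collocated nodes that share a slotted collision channel. Arrivals are independent Bernoulli processes with total load $1-\varepsilon$, and the rates are known and within a constant factor of $1/N$. Packets carry no state information. One slot in every $K$ opens with a busy/idle sensing minislot, where $K=\infty$ is allowed. We construct a protocol whose mean backlog exceeds that of the full-knowledge centralized scheduler by at most a constant times
$$N^2\log\Big(1+\frac{1}{N\sqrt{\varepsilon+1/K}}\Big).$$
When $\varepsilon$ is below a constant and $NK$ is above a constant, we prove a matching lower bound for all protocols, including those that use collisions and randomization. In this range, as the load approaches one, the optimal gap has order $N\sqrt K$ for $K\le N^2$ and order $N^2\log(2K/N^2)$ for finite $K\ge N^2$. With no minislots and fixed $N$, it has order $\log(1/\varepsilon)$.

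## I. Introduction

Hybrid medium access control (MAC) protocols, such as ZMAC [2] and QZMAC [1], open each slot with a few short *minislots*. By sensing power in them, the nodes locate a nonempty queue. Mohan, Chattopadhyay, Vatsa and Kumar [1] build on the theory of optimal polling [3] to study scheduling with one minislot per slot. Their simulations, which use about ten minislots per slot, show QZMAC coming close to the mean delay of a scheduler that knows every queue length.

Minislots consume airtime and energy, and they need tight synchronization. It is therefore natural to ask what happens if they are made *rare*. How close can a decentralized protocol come to the centralized scheduler with one minislot in $K$ slots, or with none?

Earlier work addresses the two extremes. Without control signals, the collision-free protocol of Ouyang and Teneketzis [4] has full throughput and a delay bound of order $N/\varepsilon$ at load $1-\varepsilon$. TDMA has the same order for equal rates, while the centralized delay has order $1/\varepsilon$. When every packet may carry control bits, the backlog can be kept within an additive $O(N^2)$ of the optimum, even for adversarial arrivals [5]. Heavy-traffic optimality with infrequent state updates has been studied in load balancing [6], and control of a single stock that is observed only at zero has been studied in inventory theory [7]. We know of no earlier determination of the additive gap as a function of the sensing overhead.

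### A. Our Contributions

We assume throughout that the arrival rates are known and within a constant factor of $1/N$.

- We determine the optimal gap up to constants, jointly in $N$, $\varepsilon$ and $K$, for small $\varepsilon$ and all but finitely many pairs $(N,K)$ (Theorem 1).
- We prove the lower bound for every decentralized protocol (Sec. III). Its logarithm arises because each dyadic scale of the backlog, over a certain range, contributes order $N^2$ to the gap.
- We design a mechanism that uses one busy/idle bit every $K$ slots to certify the presence of packets. It never errs, and with high probability it certifies all but $O(N\sqrt K+K)$ of the arrivals (Sec. IV).
- We combine this mechanism with two scheduling rules adapted from [1] to attain the bound (Sec. V). For fixed $N$, the ratio of the resulting delay to the centralized delay tends to one as $\varepsilon\to0$, even without minislots.

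## II. Frame Structure and System Processes

There are $N\ge2$ nodes, initially empty. At the beginning of slot $t\ge0$, node $i$ receives $A_i(t)$ packets. These variables are independent and Bernoulli$(\lambda_i)$. Put
$$A(t)=\sum_iA_i(t),\qquad \rho=\sum_i\lambda_i=1-\varepsilon<1,\qquad \sigma^2=\sum_i\lambda_i(1-\lambda_i).$$
Fix $\beta\ge2$. We assume that the rates are **balanced**:
$$\frac1{\beta N}\le\lambda_i\le\frac\beta N\quad\text{for all }i.$$
Equal rates with $\rho\ge1/2$ are balanced with $\beta=2$. All constants depend only on $\beta$ unless stated otherwise, and $c,C>0$ may change from line to line. For an interval $I$ of times, write
$$M_i(I)=\sum_{t\in I}(A_i(t)-\lambda_i),\qquad M(I)=\sum_iM_i(I).$$

**Information Structure.** Fix $K\in\{1,2,\dots,\infty\}$. If $K$ is finite and divides $t$, slot $t$ opens with a minislot. Any set of nodes may emit power in it, and all nodes learn whether that set is empty. As in [1], a minislot takes no time from the packet that follows.

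In the data part of a slot, any nonempty node may transmit. A packet departs if exactly one node does so. All nodes learn whether the slot was idle, a collision or a success, and in the last case they learn the sender.

A *protocol* determines each node's actions from its own arrivals, the common feedback, and random seeds that are independent of the arrivals. It may depend on $N$, $K$ and the rates. We take its rules to be defined on all feedback sequences, with empty nodes never transmitting. The case $K=1$ is the frame with $T_p=1$, $T_c=0$ in [1], with no restriction on how the minislot is used.

**Backlog and Delay.** Let $Q_i(t)$ be the length of queue $i$ just after the arrivals at $t$, and let $Z(t)=\sum_iQ_i(t)$. Set $W(t)=1$ if no packet departs in slot $t$, in which case the slot is *wasted*, and $W(t)=0$ otherwise. Then
$$Z(t+1)=Z(t)-1+W(t)+A(t+1). \tag{1}$$
Let $\mathcal G_t$ be generated by all seeds and all arrivals up to time $t$. It determines $Z(t)$ and $W(t)$. The cost of a protocol $\pi$ is
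$$L^\pi=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb EZ(t).$$
As in [1], mean delay is obtained by dividing by $\rho$.

**Centralized vs Distributed Scheduling.** The full-knowledge scheduler wastes a slot only when the system is empty. On the same arrivals, its backlog satisfies $Z_c(t)\le Z(t)$. It converges in law to a variable $Z_c$ with
$$\mathbb P(Z_c=0)=\varepsilon,\qquad L_c:=\mathbb EZ_c=\frac{\sigma^2}{2\varepsilon}+\frac\rho2 .$$
We study the optimal gap $\Delta^*=\inf_\pi L^\pi-L_c$.

## III. The Optimal Delay Gap

Define
$$u=\frac1{N\sqrt{\varepsilon+1/K}},\qquad \Phi=N^2\log(1+u).$$

**Theorem 1.** There are constants $c,C,\varepsilon_0,n_0>0$ such that the following hold for all $N\ge2$, all $K\in\{1,2,\dots,\infty\}$ and all balanced rates with $\rho<1$.

1. $\Delta^*\le C\Phi$. This bound is met by a deterministic protocol that uses only busy/idle feedback and has no packet collisions.
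2. If $\varepsilon\le\varepsilon_0$ and $NK\ge n_0$, then $\Delta^*\ge c\Phi$.

*Remark.* Some pairs $(N,K)$ must be excluded from part 2. For $N=2$ and $K=1$, the minislot can reveal whether node 1 is empty, and the gap is zero.

**Implication for Frame Design.** Under the conditions of part 2, the gap has the following orders.

| | $\min(K,1/\varepsilon)\le N^2$ | $\min(K,1/\varepsilon)\ge N^2$ |
|---|---|---|
| $K\le1/\varepsilon$ | $N\sqrt K$ | $N^2\log(2K/N^2)$ |
| $K\ge1/\varepsilon$ | $N/\sqrt\varepsilon$ | $N^2\log(2/(N^2\varepsilon))$ |

A fraction $\varepsilon$ of the slots is wasted by every stable protocol. Theorem 1 says that, up to constants, a minislot is worth as much as one of these slots. Any finite $K$ keeps the gap bounded as $\rho\uparrow1$. Without minislots the gap diverges, but only logarithmically.

### A. The Backlog at Wasted Slots

We first reduce the lower bound to a statement about wasted slots. The next two lemmas are proved in Appendix A. The second is a version of the Fuhrmann–Cooper decomposition [8].

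**Lemma 2.** For every $k\ge0$, $\mathbb P(Z_c=k)\le8\beta\varepsilon$. If $\rho\ge1/2$, then $\mathbb P(Z_c\le x)\ge\min(1,\varepsilon x)/9$ for every integer $x\ge1$.

**Lemma 3.** Suppose $L^\pi<\infty$. Let $(Z,W)$ have any subsequential limit of the time-averaged laws of $(Z(t),W(t))$. Let $Y$ have the law of $Z$ given $W=1$. Then $\mathbb P(W=1)=\varepsilon$, and $Z$ has the law of the independent sum $Z_c+Y$. In particular, $L^\pi-L_c\ge\mathbb EY$.

By these lemmas and Markov's inequality, if $\rho\ge1/2$ and $x\ge\max(1,2\mathbb EY)$ is an integer, then
$$\mathbb P(Z\le x)\le16\beta\varepsilon x,\qquad \mathbb P(Z\le2x)\ge\frac{\min(1,\varepsilon x)}{18}. \tag{2}$$

### B. Unavoidable Slot Wastage

A queue holding $z/N$ packets can run dry, through the fluctuations of its own arrivals, in about $z^2/N$ slots. The network must learn something about most nodes in that time. It can do so only through minislots or by risking wasted slots. The next proposition, proved in Appendix B, makes this precise.

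**Proposition 4.** There are constants $C_1,N_0,z_*,p>0$ with the following properties. Consider any protocol and the window of slots $t,\dots,t+T-1$. Let $w$ be the number of wasted slots in it, let $z$ be an integer, and condition on $\mathcal G_t$.

(a) Suppose $z\ge N\ge N_0$, $T=\lceil C_1z^2/N\rceil\le NK/64$ and $Z(t)\le2z$. Let $B$ be the event that $|M((t,t+s])|\le z/4$ for all $s\le T$. Then $\mathbb E[w\mathbf 1_B]\ge N/64$.

(b) Suppose $N<N_0$, $z_*\le z\le1/(10\varepsilon)$, $T=z^2$ and $z<Z(t)\le2z$. If the window has no minislot, then with probability at least $p$ it contains a wasted slot $s$ with $Z(s)\ge z/2$.

(c) Let $\gamma=10^{-3}$. Suppose $N\ge N_0$, $\varepsilon\le\gamma$, $T=\lfloor\gamma N/\beta\rfloor$ and $Z(t)\le\gamma T$. Then $\mathbb P(w\ge\gamma T)\ge1/2$ for every $K$.

### C. Proof of the Lower Bound

Fix a protocol with finite cost, and take $Z,Y$ from Lemma 3. We may assume $\varepsilon_0\le\gamma$. It suffices to show that $\mathbb EY\ge c\Phi$.

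Average Proposition 4 over $t$, noting that each slot lies in at most $T$ windows. We obtain a constant $c_1\le1$ and an integer constant $C_2\ge1$ such that, for integers $C_2N\le z\le c_1N\sqrt K$,
$$\varepsilon\ge c_1\frac{N^2}{z^2}\,\mathbb P(Z\le2z)\qquad\text{if }N\ge N_0, \tag{3}$$
$$\varepsilon\,\mathbb P(Y\ge z/2)\ge c_1\frac{N^2}{z^2}\,\mathbb P(z<Z\le2z)-\frac{C\varepsilon z}K\qquad\text{if }z\le c_1/\varepsilon. \tag{4}$$
For $N\ge N_0$, both follow from part (a). Indeed, a small $c_1$ ensures $T\le NK/64$. In (4) it also ensures $\varepsilon T\le z/4$, so that on $B$ a backlog starting above $z$ stays above $z/2$.

For $N<N_0$, use part (b). A fraction at most $T/K$ of the windows contain a minislot. Moreover,
$$\limsup_t\mathbb P(Z(t)\le2z)\le\mathbb P(Z_c\le2z)\le C\varepsilon z.$$
Discarding these windows gives the last term of (4).

Let $z_0=\lceil2\mathbb EY\rceil+C_2N$. We choose a large constant $u_0\ge1$, then a small constant $\delta_0$, and finally $\varepsilon_0\le\delta_0/2$ and $n_0$.

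*Case 1: $u\ge u_0$.* Put $z_j=2^jz_0$ and $F_j=\mathbb P(Z\le z_j)$. Let $n$ be the number of $j\ge0$ with $z_j\le c_1N^2u$. Since $N^2u\le\min(N\sqrt K,1/\varepsilon)$, inequality (4) applies to these $z_j$.

Multiply (4) by $z_j/4$ and sum. Using $\sum_j(z_j/4)\mathbf 1\{Y\ge z_j/2\}\le Y$ and $\sum_{j<n}z_j^2/K\le2N^2$, we get
$$\varepsilon\,\mathbb EY\ge\frac{c_1N^2}4\sum_{j<n}\frac{F_{j+1}-F_j}{z_j}-C\varepsilon N^2 .$$
Summation by parts and (2) give
$$\sum_{j<n}\frac{F_{j+1}-F_j}{z_j}\ge\frac12\sum_{j<n}\frac{F_{j+1}}{z_j}-\frac{F_0}{z_0}\ge\varepsilon\Big(\frac n{36}-16\beta\Big).$$
Thus $\mathbb EY\ge N^2(cn-C)$. If $\mathbb EY\ge N^2\sqrt u$, then already $\mathbb EY\ge\Phi$. Otherwise $z_0\le CN^2\sqrt u$, so $n\ge\frac12\log_2u-C$. For large $u_0$, this gives $\mathbb EY\ge c\Phi$.

*Case 2: $u<u_0$ and $\varepsilon+1/K\le\delta_0$.* Here
$$N\min(u,1)\ge\frac1{u_0\sqrt{\delta_0}}, \tag{5}$$
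so $N\ge N_0$ for small $\delta_0$. Either $z_0>c_1N\sqrt K\ge c_1N^2u$, or (2) and (3) give $z_0\ge c\min(N/\sqrt\varepsilon,N^2)$. In both cases $z_0\ge cN^2\min(u,1)$. By (5), for small $\delta_0$ this exceeds $2(C_2+1)N$. Hence $\mathbb EY\ge z_0/4\ge c\Phi$.

*Case 3: $\varepsilon+1/K>\delta_0$.* Now $K\le2/\delta_0$. Thus $\Phi\le N\sqrt K\le CN$, and $N$ is large when $n_0$ is large. Take $T$ as in part (c) and $x=\lfloor\gamma T/2\rfloor$. Averaging part (c) gives $\varepsilon\ge(\gamma/2)\mathbb P(Z\le2x)$.

If $2\mathbb EY\le x$, then (2) yields $\varepsilon\ge(\gamma/36)\min(1,\varepsilon x)$. This is false once $\varepsilon_0<\gamma/36$ and $x>36/\gamma$. Hence $\mathbb EY>x/2\ge cN$. ∎

## IV. A Mechanism for Certifying Packets

Let $K<\infty$. We use the minislots to maintain public lower bounds $\ell_i(t)$ on the cumulative arrivals at the nodes.

Hearing from every node takes about $NK$ slots. In that time a node's count deviates from its mean by about $\sqrt K$. A safety margin covering all nodes at once would cost a further logarithmic factor. We avoid it by adapting the chaining method for Gaussian maxima: more recent time intervals are shorter, and they are reported by larger groups of nodes.

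**Parameters.** Put
$$C_3=3200\beta,\qquad h=C_3(\sqrt K+K/N),\qquad R=400Nh,\qquad J=\lfloor\log_4N\rfloor .$$
Let $m=2^qK$, where $128N\le2^q<256N$. Divide time into *epochs* of $m^2$ slots. For $0\le j\le J$, divide each epoch into *level-$j$ intervals* of length $m_j=m/2^j$. Also divide the nodes into $n_j=\lceil N/4^j\rceil$ *level-$j$ groups* of size at most $4^j$, and set $h_j=2^{-j/4}h$.

Number the minislots $1,2,\dots$. Those whose number is an odd multiple of $2^v$ form *stream $v$*. A level-$j$ interval contains $2^{q-2j-3}\ge16N/4^j$ minislots of stream $j+2$. Below, $s$ denotes time from the start of the epoch.

**Reports.** An integer $r\ge0$ is sent in unary, as $r$ busy minislots followed by an idle one. Each level-$j$ interval $I$ is reported on stream $j+2$ during the next level-$j$ interval of the epoch, if there is one.

- At level 0, the nodes take turns. Node $i$ sends the change in $\lfloor M_i([0,s))/h\rfloor$ across $I$, using a sign bit and a unary magnitude.
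- At level $j\ge1$, the groups take turns. Group $\Gamma$ sends
$$r(I,\Gamma)=\max_{i\in\Gamma}\big\lceil(-M_i(I))^+/h_j\big\rceil .$$
 Its members send their own values simultaneously, and the channel forms the maximum.

If a report does not fit, no further certification takes place in that epoch.

**Checks.** Let $s_j=m_j(\lfloor s/m_j\rfloor-1)^+$. Unless a report has failed to fit, all level-$j$ intervals in $[0,s_j)$ have been reported by time $s$. The interval $[s_{j-1},s_j)$ consists of at most two level-$j$ intervals, and $s-s_j<2m_j$. All nodes can therefore compute
$$p_i(s)=\lambda_is+h\Big\lfloor\frac{M_i([0,s_0))}h\Big\rfloor-\sum_{j=1}^Jh_j\sum_{I\subset[s_{j-1},s_j)}r(I,\Gamma_j(i))-h, \tag{6}$$
where $I$ runs over level-$j$ intervals and $\Gamma_j(i)$ is the level-$j$ group of $i$.

Stream 0 has a minislot every $2K$ slots, starting at $s=0$. In it, node $i$ emits if it had fewer than $p_i(s)$ arrivals in $[0,s)$. If the minislot is idle, the *certified count* of each node $i$ for this epoch, initially zero, is set to $\lceil p_i(s)\rceil^+$.

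**Exact Counts.** During each epoch, stream 1 carries the exact arrival counts of the preceding epoch in binary. They fit because $N\lceil\log_2(m^2+1)\rceil\le m^2/(4K)$.

Let $\ell_i(t)$ be the sum of node $i$'s certified counts for the current and preceding epochs and its exact counts for all earlier epochs. Call node $i$ *certified* if it has sent fewer than $\ell_i(t)$ packets. Define the total lag
$$U(t)=\sum_i\Big(\sum_{r\le t}A_i(r)-\ell_i(t)\Big).$$
By construction, a certified node is nonempty. If no node is certified, then $Z(t)\le U(t)$. We always have $U(t)\le2Nm^2$. The mechanism depends only on the arrivals, and not on the schedule.

**Proposition 5.** For every $t$, there is an event of probability at most $2m^{-15}$, determined by the arrivals in the current and preceding epochs, outside which $U(t)\le R/4$.

The proof is in Appendix C.

## V. Protocol Design

The protocol runs in *rounds*, starting at times $0=t_0<t_1<\cdots$. In each slot it schedules one node, which transmits if it is nonempty. Let $V_i(t)$ be the time since node $i$ was last scheduled in a slot that was idle, with $V_i(0)=1$. Define
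$$\widehat Q_i(t)=\lambda_iV_i(t)-(\text{packets sent by }i\text{ since that slot}).$$
The mechanism of Sec. IV runs in the background. If $K=\infty$, set $R=\infty$.

> **Protocol ECS (estimate, certify, sweep).** At the start of round $k$, compute $y_k=\sum_i\lambda_iV_i(t_k)$.
>
> 1. If $y_k\le R$ (an *estimation round*), schedule a node with the largest $\widehat Q_i$ in each slot, until $N$ slots have been idle.
> 2. If $y_k>R$ (a *certification round*), schedule certified nodes for as long as there is one.
> 3. In either case, finish with a sweep: for $i=1,\dots,N$, schedule node $i$ until a slot is idle.

Ties go to the lowest index. Step 1 is a version of the longest expected queue rule of [1] in which queue lengths are never reported. Step 3 is one cycle of the cyclic exhaustive policy of [1], with idle slots replacing its minislots.

Let $\mathcal F_k$ be generated by $t_k$, the $V_i(t_k)$, and the arrivals at each node $i$ up to time $t_k-V_i(t_k)$. Once a sweep leaves a node, the rest of the sweep does not depend on that node's later arrivals. Given $\mathcal F_k$, these later arrivals are therefore still independent and Bernoulli$(\lambda_i)$. In particular,
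$$\mathbb E[Z(t_k)\mid\mathcal F_k]=y_k. \tag{7}$$

A round wastes at most $2N$ slots. The next lemma shows that estimation rounds are long when the backlog is large.

**Lemma 6.** Suppose $512N\le y=y_k\le R$, and let
$$T=\Big\lfloor\min\Big(\frac{y^2}{512N},\frac y{4\varepsilon}\Big)\Big\rfloor.$$
Given $\mathcal F_k$, round $k$ lasts at least $T$ slots with probability at least $1/2$.

*Proof.* Write $V_i=V_i(t_k)$ and $a_i=t_k-V_i$, and let
$$D_i=\max_{0\le n\le V_i+T}\big(-M_i((a_i,a_i+n])\big).$$
Doob's $L^2$ inequality and Cauchy–Schwarz give
$$\mathbb E\Big[\sum_iD_i\,\Big|\,\mathcal F_k\Big]\le2\sum_i\sqrt{\lambda_i(V_i+T)}\le2\sqrt{N(y+T)}\le y/8 .$$
Thus $\sum_iD_i\le y/4$ with probability at least $1/2$. Work on this event, during Step 1 and within the first $T$ slots.

An idle slot of node $i$ erases the current value of $\widehat Q_i$. That value is $-M_i$ of the interval since the node's previous idle slot. By telescoping, the total erased at node $i$ never exceeds $D_i$.

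Apart from erasures, $\sum_i\widehat Q_i$ falls by at most $\varepsilon$ per slot. It therefore stays at least $y-\varepsilon T-y/4\ge y/2$. Since the largest estimate is scheduled, each idle slot erases at least $y/(2N)$. Hence there are at most $N/2$ idle slots, and Step 1 has not ended. ∎

**Implication for the Gap.** At backlog $z$, ECS wastes slots at a rate of order at most $N^2/z^2$, and above $R$ it rarely wastes any. Appendix D turns this into the bound $L^{\rm ECS}-L_c\le C\Phi$, which is part 1 of Theorem 1.

## VI. Conclusion and Future Work

For known, balanced Bernoulli rates near saturation, and all but finitely many $(N,K)$, we have determined the optimal gap to the centralized scheduler up to constant factors. The gap depends on the spare capacity and the minislot rate only through their sum. For fixed $N$, minislots are unnecessary for matching the centralized delay to first order, but they are necessary for a bounded additive gap.

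Our constants are large and have not been optimized, so we make no claim that ECS outperforms QZMAC in small networks. Exact constants, unknown or strongly unequal rates, and sensing errors remain open.

## VII. Appendix

### A. Proofs of Lemmas 2 and 3

Let $A$ have the law of $A(t)$, and put $a_0=\mathbb P(A=0)$.

*Lemma 2.* All rates but the largest are at most $1/2$, and $1-x\ge4^{-x}$ on $[0,1/2]$. Hence $a_0\ge(1-\max_i\lambda_i)/4\ge1/(8\beta)$.

In stationarity, every bounded function of $Z_c$ has zero mean drift. For $k\ge1$, the drift of $(k-z)^+$ is at least $-1$ at $z=0$. It is nonnegative at every $z\ge1$, by Jensen's inequality, and equals $a_0$ at $z=k$. Hence $a_0\mathbb P(Z_c=k)\le\varepsilon$.

If $\rho\ge1/2$, then $a_0\le2/3$. The drift of $((x-z)^+)^2$ is then at most $-x/3$ at $z=0$. It is at most $2\varepsilon x+1$ for $1\le z\le x$, and is zero for $z>x$. Thus
$$\mathbb P(Z_c\le x)\ge\frac{\varepsilon x}{3(2\varepsilon x+1)}\ge\frac{\min(1,\varepsilon x)}9 .\qquad∎$$

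*Lemma 3.* The averaged laws are tight, and $\mathbb EZ\le L^\pi$ by Fatou's lemma. By (1), $Z$ has the law of $Z-1+W+A$, with $A$ independent of $(Z,W)$. Writing $a(s)=\mathbb Es^A$ and rearranging gives, for $0<s<1$,
$$\mathbb Es^Z=\mathbb E[s^ZW]\,\frac{a(s)(1-s)}{a(s)-s}.$$
Letting $s\uparrow1$ yields $\mathbb EW=\varepsilon$. The same identity holds for the centralized scheduler, with $\mathbb E[s^ZW]$ replaced by $\varepsilon$. Therefore $\mathbb Es^Z=\mathbb Es^Y\,\mathbb Es^{Z_c}$. ∎

### B. Proof of Proposition 4

We use three classical ideas: a genie that names two colliding nodes [9], the rectangle property of communication protocols [10], and Pippenger's counting of feedback sequences [11].

Given $\mathcal G_t$, the run in the window is a deterministic function of the independent sequences $\mathbf a_i=(A_i(t+1),\dots,A_i(t+T))$.

Define a *transcript* as follows. For a minislot, record the lowest-indexed emitter, if any. For the data part of slot $s$, record the set $S(s)$ of the two lowest-indexed transmitters, or all transmitters if there are fewer than two.

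The transcript determines the feedback. Each record is equivalent to specifying the actions of certain nodes. By induction, every transcript prefix corresponds to a product set of $(\mathbf a_1,\dots,\mathbf a_N)$. Hence, *given a prefix, the nodes' next actions are independent*.

**Part (a).** In slot $s$, designate the node $j(s)$ that is most likely to transmit given the transcript so far, breaking ties by index. On prefixes of probability zero, designate node 1. Given the prefix,
$$\mathbb P(\text{success by a node other than }j(s))\le\mathbb P(W(s)=1). \tag{8}$$
To see this, suppose first that $j(s)$ transmits with probability at least $1/2$. Given that exactly one other node transmits, a collision is then at least as likely as a success. Otherwise, all transmission probabilities $\alpha_i$ are below $1/2$. The number of transmitters is then odd with probability $\frac12(1-\prod_i(1-2\alpha_i))\le\frac12$, and (8) again follows.

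Say that node $i$ has an *exception* if it is the recorded emitter in a minislot, or if $i\in S(s)\triangle\{j(s)\}$ in a data slot. A wasted data slot has at most three exceptions. A success has none if the sender is $j(s)$, and two otherwise.

Let $\mathcal E$ count the exceptions up to the $N$th wasted slot or the end of the window, whichever comes first. Put $\bar w=\min(w,N)$. The stopping rule depends only on the transcript, so (8) gives, for $N_0\ge64$,
$$\mathbb E\mathcal E\le5\,\mathbb E\bar w+T/K+1\le5\,\mathbb E\bar w+N/32. \tag{9}$$

Next, replace node $i$ by a device that never emits in minislots and transmits exactly when it is designated. The transcript of this modified run does not depend on $\mathbf a_i$. If node $i$ has no exception in the true run, the two transcripts agree, by induction over the records. On that event, the number of departures from node $i$ equals a function of $(\mathbf a_l)_{l\ne i}$.

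Let $d=\lceil8z/N\rceil\le9z/N$. Call node $i$ *quiet* if it has no exception in the window and $Q_i(t+T)<d$. For node $i$ to be quiet, its number of arrivals must lie in a set of $d$ integers determined by the other nodes' arrivals.

Every atom of a binomial law is at most the reciprocal of its standard deviation, and $\lambda_i(1-\lambda_i)\ge1/(2\beta N)$. With $C_1=10368\beta$, we obtain
$$\mathbb P(i\text{ is quiet})\le d\sqrt{2\beta N/T}\le1/8. \tag{10}$$

By Kolmogorov's inequality, $\mathbb P(B^c)\le16T/z^2\le1/64$ when $N_0$ is large. On $B\cap\{w<N\}$, equation (1) gives $Z(t+T)\le4z$. At least $N/2$ queues are then shorter than $d$, and each of these nodes is quiet or contributes to $\mathcal E$. Therefore, on every outcome,
$$\mathcal E+\#\{\text{quiet nodes}\}+\bar w/2\ge(N/2)\mathbf 1_B .$$
Taking expectations and using (9) and (10) gives $\frac{11}2\mathbb E\bar w\ge\frac{43}{128}N$. In particular $\mathbb E\bar w\ge N/32$, and so
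$$\mathbb E[w\mathbf 1_B]\ge\mathbb E\bar w-N\,\mathbb P(B^c)\ge N/64.$$

**Part (b).** Here $N_0$ is any constant large enough for parts (a) and (c). Write $X_i(s)=M_i((t,t+s])$, and let $X_1',X_2'$ be independent copies of $X_1,X_2$. Consider the event that, for all $s\le T$,

- $X_1(s)$ and $X_2'(s)$ are within $z/10$ of $2zs/T$;
- $X_1'(s)$ and $X_2(s)$ are within $z/10$ of $-2zs/T$;
- $|\sum_{i\ge3}X_i(s)|\le z/10$.

This event has probability at least a constant $3p>0$ for $z\ge z_*$. Indeed, $N<N_0$ and the rates are balanced, so the variances at nodes 1 and 2 are bounded below. Along any sequence with $z\to\infty$, fixed $N$ and convergent rates, Donsker's theorem applies, and the limiting Brownian tubes have positive probability. Compactness gives uniformity in the rates.

Run the protocol three times, using $(X_1,X_2)$, $(X_1',X_2')$ and $(X_1,X_2')$ at the first two nodes and the same arrivals elsewhere. Each run has the law of the true run. On the event above, each keeps its backlog at least $z/2$, since $\varepsilon T\le z/10$.

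Suppose that none of the three wastes a slot. While their feedback agrees, the third run differs from each of the others in the action of at most one node. Changing one action cannot turn a success into another success. By induction, all three runs have the same sender in every slot.

The final length of queue 1 in the first run then exceeds that in the second by $X_1(T)-X_1'(T)>3z$. But the final backlog of the first run is at most $2z+3z/10$, a contradiction. So one of the three runs wastes a slot, and the claim follows by a union bound.

**Part (c).** Fix a string $\omega$ of minislot outcomes for the window. There are at most $2^T$ such strings. In the *$\omega$-run*, the nodes are told these outcomes regardless of who emits. The records $S(s)$ of this run have the product property above. The true run coincides with one of the $\omega$-runs.

Call node $i$ *fresh* if $Q_i(t)=0$ and it has not yet appeared in any $S(s)$. In an $\omega$-run, the factor of a fresh node in the product set contains $\mathbf a_i=0$. Its conditional probability $\alpha_i$ of transmitting is therefore at most $\mathbb P(\mathbf a_i\ne0)\le\lambda_iT\le\gamma$.

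Let $\alpha=\sum\alpha_i$, summed over fresh nodes. Exactly one fresh node transmits with probability at most $\alpha e^{\gamma-\alpha}<0.4$. The number $\varphi$ of successes by fresh nodes thus satisfies $\mathbb E\,100^\varphi\le40.6^T$, which gives $\mathbb P(\varphi\ge0.99T)\le0.45^T$. By a union bound over $\omega$, the true run satisfies
$$\mathbb P(\varphi\ge0.99T)\le0.9^T.$$

Let $D$ be the number of nodes with an arrival in $(t,t+T]$. Each such node is nonempty at $t$ or at $t+T$, or is recorded in a collision, or has a success while fresh. By (1),
$$D\le Z(t)+Z(t+T)+2w+\varphi\le2\gamma T+M((t,t+T])+3w+\varphi .$$
We have $\mathbb ED\ge\sum_i\lambda_iT(1-\lambda_iT)\ge(1-2\gamma)T$. Both $D$ and $M((t,t+T])$ have variance at most $T$. For large $N_0$, with probability at least $1/2$,
$$D\ge(1-3\gamma)T,\qquad M((t,t+T])\le\gamma T,\qquad\varphi<(1-10\gamma)T.$$
These inequalities imply $3w\ge4\gamma T$. ∎

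### C. Proof of Proposition 5

Call an epoch *good* if the following conditions hold within it.

- **(G1)** $\sum_i|M_i(I)|\le Nh$ for every interval $I$ of length at most $3m$.
- **(G2)** $\sum_\Gamma\xi(I,\Gamma)\le n_j$ for every $1\le j\le J$ and level-$j$ interval $I$, where $\xi(I,\Gamma)=\max_{i\in\Gamma}(-M_i(I))^+/h_j$.
- **(G3)** $M_i(I)\ge-h$ for every $i$ and every interval $I$ of length at most $2m_J$.

*Good epochs have small lag.* By (G1), a level-0 report takes at most $\sum_i(|M_i(I)|/h+3)\le4N$ minislots. By (G2), $\sum_\Gamma r(I,\Gamma)\le2n_j$, so a level-$j$ report takes at most $3n_j\le6N/4^j$ minislots. Thus all reports fit.

Split $[0,s)$ at $s_0,\dots,s_J$. The definition of the reports and (G3) show that $p_i(s)\le\lambda_is+M_i([0,s))$. Thus every check is idle.

Summed over $i$, the double sum in (6) is at most
$$\sum_{j\ge1}2\cdot4^j\cdot2n_jh_j\le8Nh\sum_{j\ge1}2^{-j/4}\le43Nh.$$
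Suppose the last check at or before time $s'$ was at $s$. The number of uncertified arrivals of this epoch is then at most
$$2K+M([s_0,s'])+2Nh+43Nh\le48Nh,$$
by (G1) and $K\le Nh$. If the current and preceding epochs are good, then $U(t)\le96Nh\le R/4$.

*Most epochs are good.* Put $\mu=C_3K$ and $H=h^2/\mu=C_3(1+\sqrt K/N)^2$. An interval of length at most $3m_j$ has mean arrival count at most $\mu2^{-j}$ at each node.

If $X$ is a centered binomial variable whose uncentered mean is at most $\nu$, then
$$\mathbb Ee^{-\theta X}\le e^{\nu\theta^2/2}\quad(\theta\ge0),\qquad \mathbb Ee^{\theta|X|}\le2e^{\nu\theta^2}\quad(0\le\theta\le1).$$
We apply these bounds to a single instance of each condition.

For (G1), take $\theta=h/(2\mu)\le1$. By independence of the nodes, the failure probability is at most $(2e^{-H/4})^N\le e^{-HN/8}$.

For (G2), put $\theta=H2^{j/2}$. Then $\mathbb Ee^{\theta\xi(I,\Gamma)}\le2\cdot4^je^{\theta/2}$. By independence of the groups, the failure probability is at most
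$$(2\cdot4^je^{-\theta/2})^{n_j}\le e^{-\theta n_j/4}\le e^{-HN^{1/4}/4},$$
because $2^{j/2}n_j\ge N2^{-3j/2}\ge N^{1/4}$.

For (G3), use $2^J>\sqrt N/2$. The failure probability is at most $e^{-H\sqrt N/4}$.

There are at most $(N+2)m^4\le m^5$ instances in an epoch. Also,
$$\log m\le\log256+3\log N+2\log(\sqrt K/N)\le20N^{1/4}(1+\sqrt K/N)^2,$$
so $HN^{1/4}/8\ge20\log m$. An epoch therefore fails to be good with probability at most $m^{-15}$. ∎

### D. Proof of the Upper Bound

*Step 1: Optional stopping.* By (1), $Z(t)+\varepsilon t-\sum_{s<t}W(s)$ is a martingale. Let $\tau\le\tau'$ be stopping times within one round, its endpoint included. A round wastes at most $2N$ slots, so optional stopping and Fatou's lemma give
$$\mathbb E[Z(\tau')+\varepsilon(\tau'-\tau)\mid\mathcal G_\tau]\le Z(\tau)+2N. \tag{11}$$
In particular, every round ends almost surely.

Let $\tau_k=t_k$ in an estimation round, and let $\tau_k$ be the start of the sweep in a certification round. No slot of round $k$ before $\tau_k$ is wasted. Put
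$$x_k=Z(\tau_k)+2N,\qquad \Sigma_n=\mathbb E\sum_{k:\,t_k<n}x_k .$$
By (11), $\Sigma_n$ is finite. Applying (11) at each wasted slot gives
$$\sum_{t<n}\mathbb E[Z(t)W(t)]\le2N\Sigma_n. \tag{12}$$

*Step 2: Certification rounds.* These occur only when $K<\infty$, and round 0 is not one of them.

If such a round has $Z(\tau_k)\le R/4$, then $x_k\le R/2<y_k/2$. By (7) and (11),
$$\mathbb E[y_k;\,t_k<n]\le\mathbb E[Z(t_k);\,t_{k-1}<n]\le\mathbb E[x_{k-1};\,t_{k-1}<n].$$
These rounds therefore contribute at most $\Sigma_n/2$ to $\Sigma_n$.

Let $\chi(t)$ indicate the event $R/4<Z(t)\le U(t)$. In every other certification round, $\chi(\tau_k)=1$ and $x_k\le2Nm^2+2N\le m^3$.

Let $t'$ be the last time before the epoch preceding that of $t$. If $\chi(t)=1$, then $Z_c(t')\le2Nm^2+2m^2\le m^3$. The variable $Z_c(t')$ is independent of the exceptional event in Proposition 5. Lemma 2 now gives
$$\limsup_t\mathbb E\chi(t)\le C\varepsilon m^{-12}.$$

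Let $\Sigma_n^{\rm est}$ be the contribution of the estimation rounds to $\Sigma_n$. At most one round has $t_k<n\le\tau_k$, and $N\le m$. Hence, as $n\to\infty$,
$$N\Sigma_n\le2N\Sigma_n^{\rm est}+C\varepsilon n+o(n). \tag{13}$$

*Step 3: Estimation rounds.* Fix $b\ge512N$. Define the nonincreasing function
$$g(z)=\frac{\mathbf 1\{z\le5R\}}{z+b}\quad\text{if }b\le R,\qquad g\equiv0\quad\text{if }b>R,$$
and set $\Psi(t)=bW(t)+N^2g(Z(t))+N\varepsilon$. We claim that, in an estimation round,
$$N\,\mathbb E[x_k\mid\mathcal F_k]=N(y_k+2N)\le C\,\mathbb E\Big[\sum_{t_k\le t<t_{k+1}}\Psi(t)\,\Big|\,\mathcal F_k\Big]. \tag{14}$$
If $y_k<b$, the $2N$ wasted slots of the round suffice.

Otherwise, take $y$ and $T$ from Lemma 6, and fix $0\le s<T$. By that lemma, (11) and Markov's inequality, with probability at least $1/4$ the slot $t_k+s$ lies in the round and has backlog at most $4(y+2N)\le5y$. The expected sum of $g(Z(t))$ over the round is therefore at least $T/(24y)$. The expected length of the round is at least $T/2$.

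Either $T\ge y^2/(1024N)$ or $T\ge y/(8\varepsilon)$. In the first case, the second term of $\Psi$ proves (14). In the second case, the third term does.

*Step 4: Time averages.* In this step, $O(\cdot)$ hides constants that may depend on all parameters except $n$.

Sum (14) over the estimation rounds starting before $n$. By (11), the part of the last round after $n$ contributes $O(1+\mathbb EZ(n))$. By (1),
$$\sum_{t<n}\mathbb EW(t)=\varepsilon n+\mathbb EZ(n)-\rho.$$
Also $g(Z(t))\le g(Z_c(t))$. Combining these facts with (12) and (13),
$$\sum_{t<n}\mathbb E[Z(t)W(t)]\le Cn\big(b\varepsilon+N^2\mathbb Eg(Z_c)\big)+O(1+\mathbb EZ(n))+o(n).$$
Squaring (1), taking expectations and summing gives
$$2\varepsilon\sum_{t<n}\mathbb EZ(t)=n(\sigma^2+\varepsilon\rho)+2\sum_{t<n}\mathbb E[Z(t)W(t)]-\mathbb E[Z(n)^2]+O(1+\mathbb EZ(n)).$$
Since $\mathbb E[Z(n)^2]\ge(\mathbb EZ(n))^2$, the terms involving $Z(n)$ are together bounded above, uniformly in $n$. Dividing by $2\varepsilon n$ yields
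$$L^{\rm ECS}-L_c\le C\Big(b+\frac{N^2}\varepsilon\,\mathbb Eg(Z_c)\Big). \tag{15}$$

Bound $\mathbb Eg(Z_c)$ by applying Lemma 2 either to all $z\le5R$, or to $z<1/\varepsilon$ with $g\le1/(b+1/\varepsilon)$ elsewhere. This gives
$$\mathbb Eg(Z_c)\le C\varepsilon\log\Big(1+\frac{\min(R,1/\varepsilon)}b\Big). \tag{16}$$

*Step 5: The choice of $b$.* Note that $Nu\ge1/\sqrt2$ and $N^2\min(u,1)\le\Phi/\log2$.

- If $\varepsilon\ge1/K$, take $b=1024N^2\min(u,1)$. Then $1/\varepsilon\le2N^2u^2$, so the logarithm in (16) is at most $2\log(1+u)$.
- If $\varepsilon<1/K$ and $K\le N^2$, take $b=2R$. Then $g\equiv0$, $u\le1$, and $b\le CN\sqrt K\le CN^2u$.
- If $\varepsilon<1/K$ and $K>N^2$, take $b=512N^2$. Then $u\ge1/\sqrt2$ and $R/b\le CK/N^2\le Cu^2$.

In each case, (15) is at most $C\Phi$. This completes the proof of Theorem 1. ∎
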